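# A Short Proof of False Discovery Control for Many Alpha Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giglio, Liao and Xiu show that the Benjamini–Hochberg procedure, with or without screening, controls the false discovery rate and detects all strong alphas in a large factor model with omitted factors. We give a short, self-contained proof of this theorem. One exact identity for the estimated alphas replaces their separate expansions for each factor scenario. One second-moment bound replaces the moderate deviation theory and the high-dimensional central limit theorem on which their argument relies. The proof uses fewer assumptions and also bounds the realized false discovery proportion. Two subsidiary claims of the original statement are false as printed, and for each we give a counterexample and prove a corrected version.

Key words: Alpha Testing, False Discovery Rate, Latent Factors, Screening, Lindeberg Replacement

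## 1 Introduction

An investor who tests thousands of funds for skill will find some that look skilled only by luck. Giglio, Liao and Xiu (2018, hereinafter GLX) address this problem by estimating alphas against observed and latent factors, discarding funds with very negative t-statistics, and applying the procedure of Benjamini and Hochberg (1995, hereinafter B-H). Their main result, Theorem 2, says that this controls the false discovery rate (FDR) and finds every sufficiently large alpha.

Any proof faces three difficulties. The first is that the t-statistics are built from estimated factors, loadings and risk premia. GLX expand the estimator scenario by scenario, following Bai (2003), and bound dozens of remainder terms. The second is that the B-H threshold is random and may lie far in the tail. For this GLX appeal to Chernozhukov et al. (2013) and to the argument of Liu and Shao (2014), which rests on moderate deviations for one and for two self-normalized sums. That argument assumes correlations bounded away from one, which GLX do not. The third is that screening makes the number of hypotheses random, a point GLX do not treat separately.

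We handle the first difficulty by running principal components on the time dimension. After a change of basis, the estimation error is exactly a weighted average of the noise plus a risk premium error. Because $N$ is much larger than $T$, the Cauchy–Schwarz inequality then removes the effect of estimating the factors. For the second, we replace indicators by logistic functions. Their derivatives are bounded by multiples of the functions themselves, so Lindeberg's replacement argument gives *relative* errors at every threshold. The resulting bound allows arbitrary alphas, so it also settles the third difficulty.

We obtain the theorem of GLX under weaker conditions than their proof uses, with two exceptions where it is false. Their part (iv), that screening discards no positive alpha, fails at the cutoff $-\sqrt{\log\log N}$, although parts (i)–(iii) hold there. Also, the standard error printed for their tradable-factor variant omits a term, and FDR control fails unless the term is restored.

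Our argument draws on several earlier ideas. The closest work is GLX and Liu and Shao (2014), from whom we keep the plan of bounding the number of rejections from below and applying Chebyshev's inequality on a grid. Principal components on the time dimension go back to Connor and Korajczyk (1986), and centering at the ex-post risk premium to Shanken (1992). Eichelsbacher and Löwe (2017) use the method of Lindeberg (1922) in ratio form for moment generating functions. The Gaussian variance bound that we reprove is known; see Guo and Zhang (2019). The monotonicity that justifies screening is used for independent tests by Zhao et al. (2019) and Ellis et al. (2020).

More recently, Chernozhukov and Chetverikov (2026) derive relative errors from high-dimensional central limit theorems. Shang and Guo (2026), who also use Hermite expansions, and Wei (2026) bound the FDR of exactly Gaussian tests up to an inflation factor. These papers do not treat estimated alphas.

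All numbered references to GLX are to the version of October 5, 2018. To our recollection, the journal version (Giglio et al., 2021) lowers the screening cutoff to a diverging multiple of $-\sqrt{\log N}$. Our theorem covers such cutoffs, and we claim no novelty for that remedy. We have not compared our argument with that version's Internet Appendix.

Section 2 describes the procedure and Section 3 concludes. Appendix A states the assumptions and results, and Appendix B contains the proofs.

## 2 Methodology

### 2.1 Model Setup

The excess returns of $N$ funds satisfy

$$r_t=\alpha+\beta\lambda+\beta v_t+u_t,\qquad v_t=f_t-\mathbb Ef_t,\qquad t\le T. \tag{1}$$

Of the $K$ factors, the first $K_o$ are observed and the last $K_l$ are latent. Both numbers are fixed and known. Subscripts $o$ and $l$ select the corresponding blocks. The hypotheses are $\mathbb H_0^i:\alpha_i\le0$ for $i\le N$.

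Let $R$, $V$ and $U$ be the matrices with columns $r_t$, $v_t$ and $u_t$. A bar denotes a time average. We put $\mathbb M_n=I_n-1_n1_n'/n$, $\widetilde R=R\mathbb M_T$ and $\widetilde V=V\mathbb M_T$. The block $\widetilde V_o$ is observed.

### 2.2 Controlling the False Discovery Rate

Let $\Psi$ be the upper tail of the standard normal law. Given statistics $t_i$, set $p_i=\Psi(t_i)$. Fix a level $\tau\in(0,1)$ and a screening parameter $a\in(0,\infty]$.

**Algorithm 1** (B-H with screening).

S1. Keep the funds in $\widehat{\mathcal I}=\{i:t_i>-a\}$, and order their p-values as $p_{(1)}\le p_{(2)}\le\cdots$.

S2. Let $\mathcal R$ be the largest $k$ with $p_{(k)}\le\tau k/|\widehat{\mathcal I}|$, or zero if there is none. Reject the hypotheses with the $\mathcal R$ smallest p-values.

Ordinary B-H is the case $a=\infty$, and the screening procedure of GLX is the case $a=\sqrt{\log\log N}$. If $\mathcal F$ true nulls are rejected, then $\mathrm{FDP}=\mathcal F/\max\{\mathcal R,1\}$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. We use two immediate properties of S2.

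- **(P1)** Every rejected fund has $p_i\le\tau\mathcal R/|\widehat{\mathcal I}|\le\tau$.
- **(P2)** If $A\subset\widehat{\mathcal I}$ and $p_i\le\tau|A|/|\widehat{\mathcal I}|$ for all $i\in A$, then every fund in $A$ is rejected.

### 2.3 Estimating Alpha

GLX consider four scenarios: (I) observed factors only, (II) latent factors only, (III) both, and (IV) both, with tradable observed factors, so that $\lambda_o=\mathbb Ef_{o,t}$. Let $J$ index all factors in scenarios I–III and the latent factors in scenario IV. The following algorithm covers all four, with empty blocks skipped.

**Algorithm 2** (Alphas and t-statistics).

S1. Let $\widehat\beta_o=\widetilde R\widetilde V_o'(\widetilde V_o\widetilde V_o')^{-1}$ and $Z=\widetilde R-\widehat\beta_o\widetilde V_o$. Let the columns of $\widehat\beta_l/\sqrt N$ be the $K_l$ leading orthonormal eigenvectors of $ZZ'$, and let $\widehat V_l=\widehat\beta_l'Z/N$. Put $\widehat\beta=(\widehat\beta_o,\widehat\beta_l)$ and $\widehat V=(\widetilde V_o',\widehat V_l')'$.

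S2. Let $\widehat\alpha=\bar r-\widehat\beta\widehat\lambda$, where $\widehat\lambda_J$ solves the cross-sectional normal equations $\widehat\beta_J'\mathbb M_N\widehat\alpha=0$. In scenario IV, $\widehat\lambda_o=\bar f_o$.

S3. With $\widehat U=\widetilde R-\widehat\beta\widehat V$, $\widehat\Sigma=\widehat V\widehat V'/T$ and $\widehat m=1_T-\widehat V'\widehat\Sigma^{-1}\widehat\lambda$, set

$$\widehat\sigma_i^2=\frac1T\sum_t\widehat u_{it}^2\widehat m_t^2,\qquad t_i=\frac{\sqrt T\,\widehat\alpha_i}{\widehat\sigma_i}. \tag{2}$$

Formula (2) is the general standard error of GLX, their equation (14). We use it in scenario IV as well, for the reason given in Appendix A.3.

## 3 Conclusion

False discovery control for estimated alphas follows from an exact regression identity and a variance bound for smoothed counts. The only restriction needed on cross-sectional dependence is a bound on the largest eigenvalue of the conditional error covariance. Every diverging screening level preserves FDR control and, for $\tau<1/2$, every B-H discovery, even when it discards some funds with small positive alphas.

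# Appendix

## A Asymptotic Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. The constants $c,C>0$ may change from line to line. "W.p.a.1" means with probability approaching one. **An $O_P$ or $o_P$ bound with a free index $i$ holds for the maximum over $i\le N$.** Let

$$\ell=\log N,\quad \Sigma_f=\operatorname{Cov}(f_t),\quad m_t=1-v_t'\Sigma_f^{-1}\lambda,\quad\sigma_i^2=\mathbb Eu_{it}^2m_t^2,\quad\mu_i=\sqrt T\alpha_i/\sigma_i.$$

### A.1 Technical Assumptions

**Assumption 1.** *The pairs $(f_t,u_t)$ are i.i.d. and jointly independent of $\alpha$. Almost surely, $\mathbb E(u_t|f_t)=0$ and $\|\mathbb E(u_tu_t'|f_t)\|\le C$.*

This follows from Assumption 2 of GLX, since their bound on absolute row sums bounds the spectral norm.

**Assumption 2.**

*(i) $\mathbb E\|f_t\|^4+\max_i\mathbb Eu_{it}^8\le C$.*

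*(ii) $\mathbb E\max_{i,t}u_{it}^4(1+\|f_t\|^4)\le CT^2/\ell^{14}$.*

*(iii) All $\sigma_i^2$, and all eigenvalues of $\Sigma_f$ and of $\beta'\mathbb M_N\beta/N$, are at least $c$.*

This follows from parts (i) and (iii)–(v) of their Assumption 3. We do not need their Assumption 3(ii), their bound on $\mathbb E\|\beta'u_t\|^4$, or the last two clauses of their Assumption 2(iii).

**Assumption 3.** *$\beta$ and $\lambda$ are nonrandom, $\|\lambda\|+\max_i\|\beta_i\|\le C$, and $\|\alpha\|+\|\beta_J'\mathbb M_N\alpha\|=O_P(\sqrt N)$.*

GLX use these conditions without listing them. The bound on $\|\alpha\|$ appears just before their (B.10), the bound on $\beta'\mathbb M_N\alpha$ just after (B.11), and the bound on the loadings just after (B.12). The conditions on $\alpha$ hold for independent alphas with a common mean and bounded second moments. Some orthogonality is indispensable, because $(\alpha+\beta y,\lambda-y)$ generates the same data as $(\alpha,\lambda)$.

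**Assumption 4.** *For some $L_{NT}\to\infty$, the set $\mathcal H=\{i:\alpha_i\ge L_{NT}\sqrt{\ell/T}\}$ satisfies $|\mathcal H|\to\infty$ in probability.*

This is their Assumption 4. The growth of $|\mathcal H|$ may be arbitrarily slow.

### A.2 Main Theoretical Results

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $N,T\to\infty$, $T\log N=o(N)$ and $(\log N)^6=o(T)$. Let $a\to\infty$ be nonrandom, with $a=\infty$ allowed. In each of the four scenarios, Algorithm 1 has the following properties.*

*(i) $\mathbb P(\mathrm{FDP}>\tau+\varepsilon)\to0$ for every $\varepsilon>0$. Hence $\limsup\mathrm{FDR}\le\tau$.*

*(ii) $\mathbb P(\mathbb H_0^i\text{ is rejected for all }i\in\mathcal H)\to1$.*

*(iii) If $\tau<1/2$, it rejects every hypothesis that ordinary B-H rejects. Hence it is at least as likely as ordinary B-H to reject all false nulls.*

*(iv) Let $\Lambda=\sum_{i:\alpha_i>0}\Psi(a+\mu_i)$. Then*

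$$\mathbb P(\alpha_i\le0\text{ for all }i\notin\widehat{\mathcal I})\to\begin{cases}1&\text{if }\Lambda\to0\text{ in probability},\\0&\text{if }\Lambda\to\infty\text{ in probability}.\end{cases}$$

*The first case always applies when $a\ge\sqrt{2\log N}$.*

The parts are numbered as in Theorem 2 of GLX, which requires $(\log N)^c=o(T)$ for some $c>7$. Throughout we put $\delta=N^{-1/2}+T^{-3/4}$ and $\rho=\ell^2/\sqrt T$. The rate conditions give

$$\delta\sqrt{T\ell}\to0,\qquad\rho\,\ell\to0,\qquad 1/N=o(\rho). \tag{3}$$

The theorem rests on two propositions, both under its hypotheses. The first approximates the estimated alphas by sums of small independent terms.

**Proposition 1.** *There are i.i.d. centered vectors $\xi_1,\dots,\xi_T\in\mathbb R^N$, jointly independent of $\alpha$, such that $z=\sum_t\xi_t$ and $\Gamma=\operatorname{Cov}(z)$ satisfy*

$$\Gamma_{ii}=1,\quad\|\Gamma\|\le C,\quad|\xi_{it}|\le C\ell^{-2},\quad\mathbb E|\xi_{it}|^3\le CT^{-3/2},\quad z_i=O_P(\sqrt\ell), \tag{4}$$

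*and*

$$\sqrt T(\widehat\alpha_i-\alpha_i)=\sigma_iz_i+o_P(\ell^{-1/2}),\qquad\widehat\sigma_i=\sigma_i+o_P(\ell^{-1}). \tag{5}$$

The second says that the number of t-statistics above a threshold is close to its Gaussian expectation.

**Proposition 2.** *There are events $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that the following holds for each $\varepsilon>0$ and all large $N,T$. Let $A\subset\{1,\dots,N\}$, $x$ and $k$ be any functions of $\alpha$ with*

$$|x|\le2\sqrt\ell,\qquad k\ge\max\{1,\nu\},\qquad\text{where }\nu=\sum_{i\in A}\Psi(x-\mu_i).$$

*Let $S$ count the $i\in A$ with $t_i\ge x$, or those with $t_i>x$. Then*

$$\mathbb P\big(\mathcal E\cap\{|S-\nu|>\varepsilon k\}\,\big|\,\alpha\big)\le C\varepsilon^{-2}(\nu/k^2+\rho). \tag{6}$$

*The same holds with $(-t_i,-\mu_i)$ in place of $(t_i,\mu_i)$.*

### A.3 Two Necessary Corrections

The following examples are not used in the proofs. In both, $N=4T^2$, $K_o=K_l=1$ and $\lambda=\mathbb Ef_t=(1,0)'$. All entries of $U$ and $V$ are independent fair signs, and $\beta_i$ takes each of the four values $(\pm1,\pm1)'$ equally often. Then $\sigma_i^2=2$. With the alphas below, our assumptions and those of GLX hold.[^1]

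[^1]: The last clause of their Assumption 2(iii) is misprinted. For $i=j$ it sums $\operatorname{Var}(u_{it}u_{kt})$ over $k$, which is of order $N$ even for independent errors. Its use in their (B.14) shows that the sum should run over $j$, and we read it that way.

**The screening cutoff.** Let the $\alpha_i$ be i.i.d. uniform on $[-1,1]$, and let $a=\sqrt{\log\log N}$. W.p.a.1, at least $N/(3\sqrt T)$ funds have $0<\mu_i<1$. Since $\Psi(a+1)\ge1/\ell$ for large $N$, we get $\Lambda\to\infty$. The probability in part (iv) of their theorem therefore tends to zero rather than one.

**The standard error in scenario IV.** Equation (A.2) of GLX drops the observed factor from the weights. Since $\widehat\Sigma$ is diagonal here, this replaces $\widehat m$ by $\widehat m+\widetilde V_o'\bar f_o/\widehat\Sigma_{oo}$. By (14) below, that vector is within $O_P(1)$ of $1_T$. Step 5 of Appendix B.3, with $1_T$ in place of $m$, shows that the resulting $\widehat\sigma_i$ tends to $1$ uniformly. Their statistics thus equal $(\sqrt2+o_P(1))t_i$.

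Let the $\alpha_i$ be i.i.d., equal to $1$ with probability $N^{-1/2}$ and to $0$ otherwise. Fix $x>0$ with $\Psi(1.4x)<\tau\Psi(x)/2$. By Proposition 2, w.p.a.1 at least $N\Psi(x)/2$ funds have $t_i\ge x$. By (P2), the inflated statistics reject all of them. Only $O_P(\sqrt N)$ alphas are positive, so the FDR tends to one.

## B Technical Proofs

Besides Hermite polynomials and the Schur product theorem, we use three standard facts.

- **Normal tails.** The hazard rate $-\Psi'(y)/\Psi(y)$ is increasing and lies between $y$ and $1+\max\{y,0\}$. In particular, $N\Psi(\sqrt{2\ell})\to0$ and $\Psi(2\sqrt\ell)\le N^{-2}$.
- **Bernstein's inequality, with a union bound.** If for each $i\le N$ the $Y_{it}$ are i.i.d. over $t$, with $|Y_{it}|\le B$ and variance at most $s^2$, then $\sum_t(Y_{it}-\mathbb EY_{it})=O_P(s\sqrt{T\ell}+B\ell)$.
- **Davis and Kahan (1970).** Let $B\succeq0$ have rank $k$ and nonzero eigenvalues at least $s$. Let $E$ be symmetric with $\|E\|<s/2$. Then the projection onto the $k$ leading eigenvectors of $B+E$ is within $2\|E\|/s$ of the projection onto the range of $B$.

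### B.1 Proof of Theorem 1

**Step 1. Parts (ii) and (iii).** Since $\sigma_i\le C$, every $i\in\mathcal H$ has $\mu_i\ge cL_{NT}\sqrt\ell$. By Proposition 1, w.p.a.1 all these funds have $t_i\ge2\sqrt\ell$. They then lie in $\widehat{\mathcal I}$ and have $p_i\le N^{-2}\le\tau/N$, so (P2) gives (ii). In particular, $\mathcal R\ge|\mathcal H|$ w.p.a.1.

Next let $A$ be the set rejected by ordinary B-H. By (P1), its members have $p_i\le\tau|A|/N<1/2$, hence $t_i>0$. So $A\subset\widehat{\mathcal I}$, and (P2) gives (iii).

**Step 2. Part (i).** Fix $\gamma>1$ with $\tau\gamma^2\le1$, and put

$$b=\min\{a,2\sqrt\ell\},\qquad n=\sum_{i\le N}\Psi(-b-\mu_i).$$

Then $|\mathcal H|/2\le n\le N$. We may assume $|\mathcal H|\ge2$, an event that depends only on $\alpha$ and holds w.p.a.1. Proposition 2 with $x=-b$ and $k=n$ shows that $|\widehat{\mathcal I}|\ge n/\gamma$ w.p.a.1.

Let $k_j=\gamma^j|\mathcal H|$ for $j=0,1,\dots$, stopping at the first $k_j>N$. There are $O(\ell)$ such points. Define $x_j$ by

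$$\Psi(x_j)=\tau\min\{1,\gamma k_j/n\},$$

and let $S_j$ count the true nulls with $t_i\ge x_j$. Note that $\tau/N\le\Psi(x_j)\le\tau$. For large $N$ we therefore have $-b\le x_j\le2\sqrt\ell$, and also $\Psi(-b)\ge1/\gamma$.

Because the hazard rate is increasing, $\mu_i\le0$ implies

$$\frac{\Psi(x_j-\mu_i)}{\Psi(-b-\mu_i)}\le\frac{\Psi(x_j)}{\Psi(-b)}.$$

Summing over the true nulls gives

$$\sum_{i:\alpha_i\le0}\Psi(x_j-\mu_i)\le\gamma n\Psi(x_j)\le\tau\gamma^2k_j.$$

Apply (6) with $k=k_j$ and $\varepsilon=\gamma-1$. The bounds sum over $j$ to $O(1/|\mathcal H|+\rho\ell)$, which tends to zero in probability. By bounded convergence, w.p.a.1,

$$S_j\le(\tau\gamma^2+\gamma-1)k_j\quad\text{for all }j.$$

By Step 1, w.p.a.1 there is a $j\ge1$ with $k_{j-1}\le\mathcal R<k_j$. By (P1), every rejected fund then has $p_i\le\Psi(x_j)$. Hence

$$\mathrm{FDP}\le S_j/k_{j-1}\le\gamma(\tau\gamma^2+\gamma-1).$$

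The right side tends to $\tau$ as $\gamma\downarrow1$. Since $\mathrm{FDP}\le1$, this proves (i).

**Step 3. Part (iv).** Let $S$ count the funds with $\alpha_i>0$ and $t_i\le-b$. Apply the reflected form of (6) with

$$\nu=\sum_{i:\alpha_i>0}\Psi(b+\mu_i)\le\Lambda+1/N,\qquad k=\max\{1,\nu\},\qquad\varepsilon=1/2.$$

If $\Lambda\to0$, then $S\le\nu+1/2<1$ w.p.a.1, so no positive alpha is discarded. If $\Lambda\to\infty$, then eventually $a=b$, since otherwise $\Lambda\le1/N$. In that case $S\ge\Lambda/2>0$ w.p.a.1. Finally, $\Lambda\le N\Psi(a)\to0$ when $a\ge\sqrt{2\ell}$. Q.E.D.

### B.2 Proof of Proposition 2

**Step 1. Smoothing.** By (5),

$$t_i-x=\frac{\sigma_i}{\widehat\sigma_i}\big(z_i+\mu_i-x+e_i(x)\big),\qquad\sup_{|x|\le2\sqrt\ell}|e_i(x)|=o_P(\ell^{-1/2}).$$

So there is a nonrandom $\eta$ with $\ell^{-3/5}\le\eta=o(\ell^{-1/2})$ such that, w.p.a.1, all these suprema are below $\eta$ and all $\widehat\sigma_i$ are positive. Call this event $\mathcal E$. From now on we condition on $\alpha$, which does not change the law of $z$. All bounds below are uniform in $\alpha$, $A$, $x$ and $k$.

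Let $\kappa=\ell^{2/3}$, $h(y)=1/(1+e^{-\kappa y})$ and $\chi=e^{-\kappa\eta}\to0$. For every real $y$,

$$h(y-2\eta)-2\chi h(y+2\eta)\le1\{y\ge\eta\}\le1\{y\ge-\eta\}\le(1+\chi)h(y+2\eta).$$

The last inequality holds because $h(\eta)=1/(1+\chi)$. The first holds because $h\le 1$ and, for $y<\eta$, we have $h(y-2\eta)\le\chi e^{\kappa(y-\eta)}\le2\chi h(y-\eta)$. Thus, on $\mathcal E$,

$$S_--2\chi S_+\le S\le(1+\chi)S_+,\qquad S_\pm=\sum_{i\in A}h(z_i+\mu_i-x\pm2\eta). \tag{7}$$

Fix a sign and write $S_\pm=\sum_{i\in A}h_i(z_i)$. Let $G\sim\mathcal N(0,\Gamma)$ and $\nu_\pm=\sum_{i\in A}\mathbb Eh_i(G_i)$.

**Step 2. The Gaussian mean.** If $\omega$ is standard logistic, then $h$ is the distribution function of $\omega/\kappa$. Hence

$$\mathbb Eh_i(G_i)=\mathbb E\Psi(y+\Delta),\qquad y=x-\mu_i,\quad\Delta=\omega/\kappa\mp2\eta.$$

For $y\le2\sqrt\ell$, the hazard bound gives

$$\exp(-3\sqrt\ell|\Delta|-\Delta^2)\le\frac{\Psi(y+\Delta)}{\Psi(y)}\le\exp(3\sqrt\ell|\Delta|).$$

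Here $\sqrt\ell|\Delta|\le\ell^{-1/6}|\omega|+o(1)$ and $\mathbb Ee^{|\omega|/2}<\infty$. By dominated convergence, both outer terms have expectation $1+o(1)$. For $y>2\sqrt\ell$, monotonicity in $y$ then shows that $\Psi(y)$ and $\mathbb E\Psi(y+\Delta)$ are both $O(N^{-2})$. Therefore

$$\nu_\pm=(1+o(1))\nu+O(1/N). \tag{8}$$

**Step 3. The Gaussian variance.** Expand $h_i=\sum_qc_{iq}H_q$ in orthonormal Hermite polynomials, with $c_{iq}=0$ for $i\notin A$. These satisfy $\mathbb EH_q(G_i)H_{q'}(G_j)=\Gamma_{ij}^q1\{q=q'\}$. For $q\ge1$, the Schur product theorem gives $(\|\Gamma\|I-\Gamma)\circ\Gamma^{\circ(q-1)}\succeq0$, that is, $\Gamma^{\circ q}\preceq\|\Gamma\|I$. Since $0\le h_i\le1$,

$$\operatorname{Var}\sum_{i\in A}h_i(G_i)=\sum_{q\ge1}\sum_{i,j}c_{iq}c_{jq}\Gamma_{ij}^q\le\|\Gamma\|\sum_{i\in A}\mathbb Eh_i(G_i)^2\le C\nu_\pm. \tag{9}$$

**Step 4. Replacement with relative error.** For $y\in\mathbb R^N$, let $g(y)$ be $h_i(y_i)$ or $h_i(y_i)h_j(y_j)$, with $i=j$ allowed. We claim that

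$$\mathbb Eg(z)=(1+O(\rho))\,\mathbb Eg(G). \tag{10}$$

Since $h'=\kappa h(1-h)$, the function $\log h$ is $\kappa$-Lipschitz, and $|h^{(q)}|\le C\kappa^qh$ for $q\le3$. For $s\in\mathbb R^N$ write $|s|=|s_i|+|s_j|$. Then $g(y+s)\ge e^{-\kappa|s|}g(y)$. Moreover, the second-order Taylor expansion of $g(y+s)$ at $y$ has remainder at most $C\kappa^3|s|^3e^{\kappa|s|}g(y)$.

Let $\zeta_t$ be i.i.d. $\mathcal N(0,\Gamma/T)$, independent of the $\xi_t$. Fix $t$ and put $Y=\xi_1+\dots+\xi_{t-1}+\zeta_{t+1}+\dots+\zeta_T$. The vectors $\xi_t$ and $\zeta_t$ are independent of $Y$ and have the same mean and covariance. By (4) and $\kappa\le\min\{\ell^2,\sqrt T\}$, both satisfy $\mathbb E|s|^3e^{\kappa|s|}\le CT^{-3/2}$. Also $\mathbb Ee^{-\kappa|\zeta_t|}\ge c$. Hence

$$|\mathbb Eg(Y+\xi_t)-\mathbb Eg(Y+\zeta_t)|\le C\kappa^3T^{-3/2}\,\mathbb Eg(Y)\le\frac{C\rho}T\,\mathbb Eg(Y+\zeta_t).$$

Each of the $T$ replacements thus multiplies the expectation by $1+O(\rho/T)$. This proves (10).

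**Step 5. Conclusion.** Summing (10) over indices and over pairs, and using (9), gives $\mathbb ES_\pm\ge(1-C\rho)\nu_\pm$ and $\mathbb ES_\pm^2\le(1+C\rho)(\nu_\pm^2+C\nu_\pm)$. Together with (8) and (3), this yields

$$\mathbb E(S_\pm-\nu_\pm)^2\le C(\nu_\pm+\rho\nu_\pm^2)\le C(\nu+\rho k^2).$$

By Chebyshev's inequality, $|S_\pm-\nu_\pm|\le\varepsilon k/2$ for both signs, except with probability at most $C\varepsilon^{-2}(\nu/k^2+\rho)$. When this holds and $\mathcal E$ occurs, (7) and (8) give $|S-\nu|\le\varepsilon k/2+o(k)$. This proves (6). The reflected statement follows because $-z$ also satisfies (4). Q.E.D.

### B.3 Proof of Proposition 1

Let $U_i\in\mathbb R^T$ be the $i$th row of $U$, written as a column, and let $m=(m_1,\dots,m_T)'$. The following lemma involves no estimators. It is proved at the end.

**Lemma 1.**

*(a) $\|U\|^2=O_P(NT\delta)$. If $y$ is independent of $U$ and $\|y\|=O_P(\sqrt N)$, then $\|U'y\|=O_P(\sqrt{NT})$.*

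*(b) $\|U_i\|=O_P(\sqrt T)$, $\|U_i\|_\infty=O_P(\sqrt T/\ell^2)$, $|1_T'U_i|+\|VU_i\|=O_P(\sqrt{T\ell})$, and $\|U_i\circ m\|^2/T=\sigma_i^2+o_P(1/\ell)$.*

*(c) There are i.i.d. centered $\xi_t$, jointly independent of $\alpha$ and satisfying (4), with $U_i'm/\sqrt T=\sigma_iz_i+o_P(\ell^{-1/2})$.*

The fourth moment bound on $f_t$ gives $\bar v=O_P(T^{-1/2})$, $\widetilde V\widetilde V'/T=\Sigma_f+O_P(T^{-1/2})$ and $\|m\|_\infty=O_P(T^{1/4})$. Statements about ranks and inverses below hold w.p.a.1.

**Step 1. The factor space.** Let $P$ and $\widehat P$ be the orthogonal projections of $\mathbb R^T$ onto the row spaces of $\widetilde V$ and $\widehat V$. We claim that

$$\|\widehat P-P\|=O_P(\delta). \tag{11}$$

This is trivial if $K_l=0$. Otherwise let $\Pi$ project onto the orthogonal complement of $1_T$ and the rows of $V_o$. Then $Z=(\beta_lV_l+U)\Pi$, so $Z'Z=B+E$ with

$$B=\Pi V_l'\beta_l'\beta_lV_l\Pi,\qquad\|E\|\le2\|V_l\|\|U'\beta_l\|+\|U\|^2=O_P(NT\delta)$$

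by Lemma 1(a). We have $\beta_l'\beta_l\succeq cNI$. Also $V_l\Pi V_l'\succeq cTI$, because it is a Schur complement in $\widetilde V\widetilde V'$. So $B$ has rank $K_l$, with nonzero eigenvalues at least $cNT$.

The rows of $\widehat V_l$ span the $K_l$ leading eigenvectors of $Z'Z$. By Davis–Kahan, the projections onto the row spaces of $\widehat V_l$ and $V_l\Pi$ differ by $O_P(\delta)$. Both spaces are orthogonal to the rows of $\widetilde V_o$. Adding the projection onto those rows to each gives (11).

**Step 2. An exact identity.** The matrix $\widehat\beta_l\widehat V_l$ is the truncated singular value decomposition of $Z$, so $\widehat\beta\widehat V=\widetilde R\widehat P$.

Write $\widetilde V\widehat P=H\widehat V$. The $K\times K$ matrix $H$ is invertible by (11), and its first $K_o$ rows are $(I,0)$. Replace $(\widehat V,\widehat\beta,\widehat\lambda)$ by $(H\widehat V,\widehat\beta H^{-1},H\widehat\lambda)$. This leaves $\widehat\alpha$, $\widehat U$, $\widehat m$, $\widehat\lambda_o$ and the column space of $\widehat\beta_J$ unchanged. We may therefore assume that $\widehat V=\widetilde V\widehat P$. Then (11) and (3) give

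$$\|\widehat V-\widetilde V\|=O_P(\delta\sqrt T),\qquad\widehat\Sigma=\Sigma_f+O_P(T^{-1/2}). \tag{12}$$

Put $W=\widehat V'(\widehat V\widehat V')^{-1}$, so that $\|W\|=O_P(T^{-1/2})$. We have $1_T'W=0$, $\widehat PW=W$ and $VW=\widetilde V\widehat PW=I$. Hence $\widehat\beta=RW=\beta+UW$, while $\widehat m=1_T-TW\widehat\lambda$. Subtracting $\widehat\beta\widehat\lambda$ from $\bar r=\alpha+\beta(\lambda+\bar v)+U1_T/T$ gives, with no remainder,

$$\boxed{\ \widehat\alpha-\alpha=U\widehat m/T-\beta d,\qquad d=\widehat\lambda-\lambda-\bar v.\ } \tag{13}$$

**Step 3. The risk premia.** The vector $d$ vanishes outside $J$, since $\bar f_o=\lambda_o+\bar v_o$ in scenario IV. By (13), the normal equations read

$$\widehat\beta_J'\mathbb M_N\beta_J\,d_J=(\beta_J+UW_J)'\mathbb M_N(\alpha+U\widehat m/T).$$

By Lemma 1(a), the matrix on the left is $\beta_J'\mathbb M_N\beta_J+O_P(\sqrt N)$, so its inverse is $O_P(1/N)$.

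On the right, $\|\widehat m\|/T\le O_P(T^{-1/2})(1+\|d\|)$. By Assumption 3 and Lemma 1(a), the three products containing at most one $U$ are $O_P(\sqrt N)(1+\|d\|)$. The product containing two is $O_P(N\delta)(1+\|d\|)$. Thus $\|d\|\le O_P(\delta)(1+\|d\|)$, and so $d=O_P(\delta)$.

**Step 4. The alphas.** Let $\theta=\Sigma_f^{-1}\lambda$ and $\widehat\theta=\widehat\Sigma^{-1}\widehat\lambda$. By (12) and Step 3, $\widehat\theta-\theta=O_P(T^{-1/2})$. Now

$$\widehat m-m=V'(\theta-\widehat\theta)+1_T\bar v'\widehat\theta+(\widetilde V-\widehat V)'\widehat\theta.$$

Lemma 1(b), with Cauchy–Schwarz for the last term, gives

$$\|\widehat m-m\|=O_P(1),\qquad U_i'(\widehat m-m)=O_P(\sqrt\ell+\delta T). \tag{14}$$

Substituting in (13), we obtain

$$\sqrt T(\widehat\alpha_i-\alpha_i)=U_i'm/\sqrt T+O_P\big(\sqrt{\ell/T}+\delta\sqrt T\big).$$

By (3) and Lemma 1(c), this is the first half of (5).

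**Step 5. The standard errors.** Since $W\widehat V=\widehat P$, the residuals satisfy

$$\widehat U_i-U_i=(\widetilde V-\widehat V)'\beta_i-1_T1_T'U_i/T-PU_i-(\widehat P-P)U_i.$$

Each term has norm $O_P(\sqrt\ell)$ by (11), (12) and Lemma 1(b). As $\sqrt T\widehat\sigma_i=\|\widehat U_i\circ\widehat m\|$, the triangle inequality and (14) give

$$\begin{aligned}\big|\sqrt T\widehat\sigma_i-\|U_i\circ m\|\big|&\le\|\widehat U_i-U_i\|\,\|\widehat m\|_\infty+\|U_i\|_\infty\|\widehat m-m\|\\&=O_P\big(\sqrt\ell\,T^{1/4}+\sqrt T/\ell^2\big).\end{aligned}$$

This is $o_P(\sqrt T/\ell)$ because $\ell^6=o(T)$. The last claim of Lemma 1(b) now gives the second half of (5). Q.E.D.

**Proof of Lemma 1.** (a) Let $\Sigma_u=\mathbb Eu_tu_t'$, so that $\|\Sigma_u\|\le C$. The second claim follows from $\mathbb E(\|U'y\|^2|y)=Ty'\Sigma_uy$.

For $s\ne t$ we have $\mathbb E(u_s'u_t)^2=\operatorname{tr}\Sigma_u^2\le CN$. So the off-diagonal part of $U'U$ has Frobenius norm $O_P(T\sqrt N)$. Also $\mathbb E\sum_t\|u_t\|^8\le CTN^4$, so the largest diagonal entry is $O_P(NT^{1/4})$. These two bounds sum to $O_P(NT\delta)$.

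(b) Let $q_t=1+\|f_t\|$. Let $y_{it}$ denote $u_{it}$, $u_{it}m_t$, or a coordinate of $u_{it}v_t$. Then $\mathbb Ey_{it}=0$ and $|y_{it}|\le C|u_{it}|q_t$. Moreover $\mathbb E|y_{it}|^3\le C$, because $|u|^3q^3\le u^2q^4+u^8+q^4$ and $\mathbb E(u_{it}^2|f_t)\le C$.

We truncate whole periods. Put

$$D_t=1\{\max_i|u_{it}|q_t\le\sqrt T/\ell^2\},\qquad\pi=\mathbb P(D_t=0).$$

By Assumption 2(ii) and Markov's inequality,

$$1-e^{-\pi T}\le\mathbb P(D_t=0\text{ for some }t)\le C\ell^{-6}.$$

So all $D_t=1$ w.p.a.1, which bounds $\|U_i\|_\infty$. It also follows that $\pi\le C/(T\ell^6)$. By Hölder's inequality,

$$|\mathbb Ey_{it}D_t|\le C\pi^{1/2}\le CT^{-1/2}\ell^{-3},\qquad\mathbb Ey_{it}^2(1-D_t)\le C\pi^{1/3}\le C\ell^{-2}. \tag{15}$$

Now $|y_{it}D_t|\le C\sqrt T/\ell^2$, and hence $\mathbb Ey_{it}^4D_t\le C\sqrt T/\ell^2$. Bernstein's inequality for $y_{it}D_t$ and $y_{it}^2D_t$, together with (15), gives

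$$\sum_ty_{it}=O_P(\sqrt{T\ell}),\qquad\frac1T\sum_ty_{it}^2-\mathbb Ey_{it}^2=O_P(T^{-1/4}\ell^{-1/2}+\ell^{-2})=o_P(1/\ell).$$

This proves the rest of (b).

(c) Let $Y_{it}=u_{it}m_tD_t$ and $s_i^2=\operatorname{Var}(Y_{it})$. By (15), $s_i=\sigma_i+O(\ell^{-2})$. Define

$$\xi_{it}=\frac{Y_{it}-\mathbb EY_{it}}{s_i\sqrt T}.$$

Since $\operatorname{Cov}(Y_t)\preceq\mathbb E(m_t^2u_tu_t')\preceq CI$, we have $\|\Gamma\|\le C$. The other claims in (4) follow from the bounds in the proof of (b). Finally, when all $D_t=1$,

$$U_i'm/\sqrt T=s_iz_i+\sqrt T\,\mathbb EY_{it}=\sigma_iz_i+O_P(\ell^{-3/2}).$$

Q.E.D.
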